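# The Exchange Rate Between Human Comparisons and Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Human comparisons are often proposed as a substitute for noisy labels, but existing guarantees concern particular models and algorithms. This paper determines how many comparisons it takes to replace labels for every purpose at once. Following Cao and Bayati (2024), an evaluator indicates whether a proposed prediction is too high or too low. We know only that, at distance $r$ from the truth, the evaluator's advantage over guessing is at least of order $r^\kappa$.

For $\kappa<1/2$, a constant expected number of comparisons produces a label that is exactly Gaussian and exactly centered at the truth. Any procedure designed for labels can then run on comparisons with its guarantees intact. The threshold is sharp: replacing $n$ labels takes $\Theta(n)$ comparisons if $\kappa<1/2$, $\Theta(n\log n)$ if $\kappa=1/2$, and $\Theta(n^{\kappa+1/2})$ if $\kappa>1/2$. All three rates follow from one formula, which is also tight in the noise level and the simulation error. For regression on an arbitrary, possibly misspecified representation, we then characterize the sufficient budgets of labels and comparisons up to constants. This gives a necessary and sufficient condition for comparisons to outperform labels.

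## 1. Introduction

An organization that trains a prediction model can buy two kinds of human input. It can ask for a number, such as a customer's willingness to pay. It can also show two candidate predictions and ask which is better. The second question is easier to answer, but most statistical methods, from least squares to confidence intervals and bandit algorithms, are built for the first.

Cao and Bayati (2024) give a model in which the two inputs can be weighed against each other. Their evaluator becomes unreliable as the candidates approach the truth, at a rate governed by an exponent $\kappa$. For a sparse linear model with $s$ active features, they select the features by Lasso and refine each coefficient by probabilistic bisection. Comparing the resulting upper bound with that of Lasso gives their *label-noise-to-comparison-accuracy* (LNCA) condition, $\sigma^2/s^\kappa\gtrsim\varepsilon^{2-2\kappa}$ up to logarithms. Here $\sigma$ is the label noise and $\varepsilon$ is the target precision. The condition concerns one algorithm in a correctly specified model. We study the general question behind it:

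> *How many comparisons is a label worth, whatever the label will be used for?*

The difficulty is calibration. A label is centered at the true value, so its errors average out across items. The evaluator's response curve is unknown, possibly asymmetric, and different for each item. Estimates built from comparisons therefore carry a bias that averaging does not remove. To imitate $n$ labels, one could bisect every value to precision $n^{-1/2}$ and add artificial noise, but this takes on the order of $n^{1+\kappa}$ comparisons. We show that the bias can be removed far more cheaply, and we find the minimal cost.

### 1.1. Our Contributions

**Modeling.** We define the exchange rate as the number of comparisons needed to reproduce the joint distribution of $n$ labels. The definition involves no function class and no loss. An upper bound on it therefore applies to estimation, inference, and sequential decisions alike.

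**Theoretical contributions.** Theorem 1 determines the exchange rate up to constants that depend only on $\kappa$. In particular, labels can be reproduced *without any error* at finite expected cost if and only if $\kappa<1/2$. Theorem 2 treats regression with misspecification $\rho$. If the evaluator's advantage at distance $r$ is at least $g(r)$, then one comparison is worth one label with noise level
$$\sigma_c=\int_\varepsilon^{2\varepsilon+\rho}\frac{dr}{g(r)}.$$
The lower bounds in both theorems hold for fully adaptive learners.

**Managerial implications.** An evaluator with $\kappa<1/2$ can feed an existing label pipeline without any change to that pipeline. For $1/2\le\kappa<1$, comparisons still replace labels at a constant rate in regression, but not for every purpose. For $\kappa\ge1$, their value in misspecified regression declines as the precision target tightens.

## 2. Literature Review

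*Labels versus Comparisons.* The closest work is Cao and Bayati (2024), whose evaluator model we adopt. They note that features missed in the first stage limit their method, and they leave decision-making problems open. Shah et al. (2016) compare ordinal and cardinal measurements under parametric choice models. Kane et al. (2017) and Xu et al. (2017) use comparisons to save labels in classification. Fageot et al. (2026) combine ratings and comparisons for scoring, and Goldberger and Rudi (2026) do so for selection. Each of these works fixes a task. Our task-free criterion comes from the comparison of experiments of Blackwell (1953) and Le Cam (1964).

*Noisy Bisection.* Locating one threshold from noisy answers is well understood (Horstein 1963, Karp and Kleinberg 2007, Castro and Nowak 2008, Frazier et al. 2019, Gretta and Price 2023). This literature controls the size of the error. We must control its whole distribution.

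*Recovering Values from Comparisons.* Chayti et al. (2026) estimate a utility gap without bias when the link function is known and has a suitably analytic inverse. Chen et al. (2026) allow an unknown smooth link and recover gradients up to scale. We assume neither a known link nor smoothness. Values remain identifiable because the candidates are predictions on the same scale as the truth.

*Exact Simulation and Debiasing.* A Bernoulli factory turns a coin of unknown bias into a coin whose bias is a prescribed function of the first (Keane and O'Brien 1994, Nacu and Peres 2005, Holtz et al. 2011). Our target is instead the location of a sign change in a continuum of coins. Lemma 1 applies the Poisson rejection method of Beskos et al. (2006) and Dughmi et al. (2017). Proposition 1 uses signed importance weights, as in Pashayan et al. (2015). Proposition 3 is randomized multilevel Monte Carlo (Giles 2008, Rhee and Glynn 2015). Blanchet et al. (2019) apply that method to quantiles of smooth distributions, and Asi et al. (2021) obtain the analogue of its $\kappa=1$ case for strongly convex minimization. Our lower bounds adapt moment matching (Lepski et al. 1999) to adaptive queries at many scales at once.

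## 3. Model

### 3.1. Labels and Comparisons

Each item $x$ in a pool $\mathcal X$ has an unknown value $y(x)\in[0,1]$. A *label* for $x$ is a fresh draw from $\mathcal N(y(x),\sigma^2)$. A *comparison* on $x$ at $t\in[0,1]$ shows the evaluator two predictions placed symmetrically around $t$. The answer is $Z=1$ if the larger one is preferred and $Z=-1$ otherwise. Given all earlier queries and answers, $Z$ has mean $b_x(t)$. We call the fixed, unknown function $b_x$ the *response curve*.

**Assumption 1 (Comparison accuracy).** For known $\kappa>0$ and $\lambda\in(0,1/2]$, and for all $x$ and $t$,
$$\operatorname{sgn}(y(x)-t)\,b_x(t)\ \ge\ g(|y(x)-t|),\qquad g(r):=\lambda r^\kappa .$$

Values and curves that satisfy Assumption 1 form an *admissible instance*. Cao and Bayati derive a power-law bound near the truth and a constant bound away from it from their random utility model. On a bounded range, with constants common to all items, these two bounds give Assumption 1. We omit $x$ when a single item is under discussion.

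The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $\kappa$. Cost means the expected number of queries.

### 3.2. Replacing Labels by Comparisons

A *label procedure* is any randomized algorithm that requests at most $n$ labels, on items it may choose adaptively.

**Definition 1 (Exchange rate).** A *$\delta$-simulator* answers label requests using only comparisons. For every label procedure and every admissible instance, the sequence of requests and answers must be within total variation distance $\delta$ of its distribution under real labels. The exchange rate $\mathcal C(n,\sigma,\delta)$ is the infimum of the worst-case cost of a $\delta$-simulator on a pool with at least $n$ items.

A guarantee that holds with probability $p$ under real labels holds with probability at least $p-\delta$ under a $\delta$-simulator.

## 4. From Human Comparisons to Labels

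Like probabilistic bisection, our simulator makes *vertical moves*, which repeat one comparison, and *horizontal moves*, which change the query point. We define an ideal bisection that never loses the truth. Its moves depend on the unknown curve, but its mean position has a bounded unbiased estimator. The following lemma turns any such estimator into a Gaussian label.

**Lemma 1 (Gaussian conversion).** *Suppose we can draw independent copies of a variable $V\in[-1,1]$ with unknown mean $\mu$. For any $\tau>0$, we can draw exactly from $\mathcal N(\mu,\tau^2)$ using $O(\tau^{-1}+\tau^{-2})$ copies in expectation.*

### 4.1. Vertical Moves

Fix an odd, infinitely differentiable function $\psi:\mathbb R\to[-1,1]$ with $\psi(u)=1$ for $u\ge1$. Whenever $|b(t)|\ge\beta$, the quantity $\psi(b(t)/\beta)$ equals the sign of $b(t)$ and no longer depends on its unknown magnitude.

**Lemma 2 (Calibrated vote).** *For any $\beta,\eta\in(0,1]$, an expected $O(\beta^{-2}\eta^{-1})$ comparisons at $t$ produce a variable $\Psi$ with $\mathbb E\Psi=\psi(b(t)/\beta)$ and $|\Psi|\le1+\eta$.*

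The mean of a majority vote depends slightly on the unknown magnitude. Lemma 2 removes this dependence by letting the vote slightly exceed one.

### 4.2. Horizontal Moves

Let $\ell_j=(3/4)^j$ and $g_j=g(\ell_j/4)$. At level $j$ the search interval $I_j$ has length $\ell_j$ and midpoint $T_j$, with $I_0=[0,1]$. A move $d_j=1$ discards the left quarter, and $d_j=-1$ discards the right quarter. Thus $T_{j+1}=T_j+\ell_jd_j/8$. A move can discard $y$ only if it points the wrong way while $|y-T_j|\ge\ell_j/4$, and in that case $|b(T_j)|\ge g_j$.

The *ideal bisection* starts from an interval $I_{j_0}$ and chooses $d_j=\pm1$ with probabilities $\frac12\big(1\pm\psi(b(T_j)/g_j)\big)$. It never discards $y$. For a block $B$ of consecutive levels, all at least $j_0$, let
$$\Gamma_B=\sum_{j\in B}\frac{\ell_j}{8}\,\mathbb E[d_j]$$
be its mean displacement over that block. If $y\in I_{j_0}$, then
$$\big|T_{j_0}+\Gamma_{[j_0,J)}-y\big|\le\ell_J\qquad\text{for } j_0\le J\le\infty,\text{ where }\ell_\infty=0. \tag{4.1}$$

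**Proposition 1 (Bounded estimate of the displacement).** *Let $B$ be a finite or infinite block with first level $u$. We can draw a variable $V\in[-1,1]$ with $\mathbb EV=\Gamma_B/(2\ell_u)$ at cost $\lesssim\ell_u^{-1}\sum_{j\in B}\ell_jg_j^{-2}$.*

Two scales matter for the simulation:
$$r_-=\frac{\sigma\delta}{\sqrt n},\qquad r_+=\min\Big\{1,\ \sigma\sqrt{\log(n/\delta)}\Big\}.$$
Shifts smaller than $r_-$ cannot be detected from $n$ labels, and $r_+$ is the scale to which a single label reliably confines its value. For $\delta=0$ we set $r_-=0$ and $r_+=1$. Write $\bar\sigma=\min\{\sigma,1\}$.

> **Algorithm 1: LFC (Labels From Comparisons).** To answer one label request:
>
> 1. Let $j_0,j_1,j_2$ be the first levels at which $\ell_j$ is at most $r_+$, $\bar\sigma$, and $r_-$, respectively. If $\delta=0$, set $j_2=\infty$.
> 2. For $k=0,\dots,j_0-1$, choose $d_k$ by a majority of $\lceil2g_k^{-2}\log(2^{j_0-k+1}n/\delta)\rceil$ comparisons at $T_k$. This determines $I_{j_0}$.
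> 3. For each of the blocks $B=[j_0,j_1)$ and $B=[j_1,j_2)$, use Proposition 1 and Lemma 1 to draw independently from $\mathcal N(\Gamma_B,\sigma^2/2)$. An empty block has $\Gamma_B=0$ and needs no queries.
> 4. Return $T_{j_0}$ plus the two draws.

### 4.3. Sample Complexity

**Theorem 1 (Exchange rate).** *There is a constant $c_0=c_0(\kappa)>0$ with the following property. For all $n\ge1$, $\sigma>0$, and $0\le\delta\le1/10$ with $\delta(1+\sigma)\le c_0\sqrt n$,*
$$\mathcal C(n,\sigma,\delta)\ \asymp\ \frac{n}{\sigma^2}\int_{r_-}^{r_+}\frac{\sigma+r}{g(r)^2}\,dr. \tag{4.2}$$
*Algorithm 1 attains the upper bound. The lower bound holds even if all $n$ items are announced in advance and every response curve is monotone.*

The two terms of the integrand have different origins. A shift of size $r$ in the value changes a label with probability about $r/\sigma$. To reproduce this effect, a simulator must resolve scale $r$ that often, at a cost of $g(r)^{-2}$ each time. Summing over dyadic scales gives the first term. The second term pays for the Gaussian tail: an error of size $r$ must have probability about $e^{-r^2/(2\sigma^2)}$, which requires about $r^2/(\sigma^2g(r)^2)$ comparisons.

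Evaluating the integral gives the following.

**Corollary 1 (Phase transition).** *Exact simulation, with $\delta=0$, has finite cost if and only if $\kappa<1/2$. Its cost per label is then $\asymp\lambda^{-2}(\sigma^{-1}+\sigma^{-2})$. For fixed $\lambda$, $\sigma$, and $\delta\in(0,1/10]$, as $n\to\infty$,*
$$\mathcal C(n,\sigma,\delta)=\begin{cases}\Theta(n),&\kappa<1/2,\\ \Theta(n\log n),&\kappa=1/2,\\ \Theta(n^{\kappa+1/2}),&\kappa>1/2.\end{cases}$$

Corollary 1 yields an LNCA condition that does not depend on the task. Suppose $\kappa<1/2$ and $\lambda^2\sigma$ exceeds a constant depending on $\kappa$. Then *every* procedure that uses $n$ labels can be reproduced exactly with fewer than $n$ comparisons in expectation.

One might suspect that the superlinear rate arises only because Definition 1 insists on reproducing the noise. The next result shows that it reflects a real difference in what can be decided.

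**Proposition 2 (A separating decision problem).** *Fix $\kappa>1/2$ and $\sigma$. For all large $n$, there are a prior on admissible instances and a payoff in $[-1,1]$, depending only on the action and the true values, with the following property. A learner with $n$ labels earns an expected payoff of at least $1/3$. Every learner limited to $N$ comparisons earns $\lesssim\lambda^2\sigma^{2\kappa}N/n^{\kappa+1/2}$.*

## 5. Model Alignment under Misspecification

Regression needs labels with small bias and variance, but it does not need their exact distribution. It therefore admits a better exchange rate.

### 5.1. Low-Bias Labels

**Proposition 3.** *For $0<\eta\le v/2$ and $v\le1$, comparisons produce an estimate $\hat Y$ with $|\mathbb E\hat Y-y|\le\eta$ and $\mathbb E(\hat Y-y)^2\le v^2$, at cost*
$$\lesssim\ \frac1{v^2}\Big(\int_\eta^v\frac{dr}{g(r)}\Big)^2 .$$

### 5.2. A Sharp LNCA Condition

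Let the pool be finite, with a known distribution $P$. Let $\varphi:\mathcal X\to\mathbb R^s$ be any representation, for example the output of a supervised first stage. Let $\theta^*$ minimize $\mathbb E_P\big(y(x)-\langle\theta,\varphi(x)\rangle\big)^2$. We say that the *misspecification* is at most $\rho$ if this minimum is at most $\rho^2$. The excess risk of $\hat\theta$ is $\mathbb E_P\langle\hat\theta-\theta^*,\varphi(x)\rangle^2$.

**Definition 2 (Sufficient budget).** Fix $s$, $\rho$, and $\varepsilon$. The budget $(n_L,n_C)$ is *sufficient* if the following holds for every pool and representation. Some learner, on every admissible instance with misspecification at most $\rho$, uses at most $n_L$ labels and $n_C$ comparisons in expectation and has expected excess risk at most $\varepsilon^2$.

**Theorem 2 (Joint sample complexity).** *There are positive constants $c,C,\varepsilon_0$, depending only on $\kappa$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le\rho\le1/2$, and $\sigma^2\ge\rho^2+\varepsilon^2\log(1/\varepsilon)$. Put $\sigma_c=\int_\varepsilon^{2\varepsilon+\rho}dr/g(r)$. The budget $(n_L,n_C)$ is sufficient if*
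$$\frac{n_L}{\sigma^2}+\frac{n_C}{\sigma_c^2}\ \ge\ C\,\frac{s}{\varepsilon^2},$$
*and it is not sufficient if the left side is less than $cs/\varepsilon^2$.*

The condition on $\sigma$ says that label noise dominates the other errors. It is used only in the upper bound for labels.

**Corollary 2 (Sharp LNCA condition).** *In the setting of Theorem 2, and up to constant factors, comparisons need fewer queries than labels if and only if*
$$\lambda\sigma\ \gtrsim\ \begin{cases}(\varepsilon+\rho)^{1-\kappa},&\kappa<1,\\ \log(2+\rho/\varepsilon),&\kappa=1,\\ \varepsilon^{1-\kappa},&\kappa>1.\end{cases}$$

For $\rho=0$, this has the form of the condition of Cao and Bayati without the factor $s^\kappa$. The dimension plays no role when both kinds of query use the same pool and error is measured on predictions. Theorem 2 also shows that, once the representation is fixed, mixing the two kinds of query saves at most a constant factor.

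Misspecification changes the dependence on precision. For $\kappa<1$, the advantage of comparisons stops growing once $\varepsilon$ falls below $\rho$. For $\kappa=1$ and $\rho>0$, it shrinks as $\varepsilon\to0$, so labels eventually win at any fixed noise level. This agrees qualitatively with the crossover that Cao and Bayati observe on crowdfunding data, although we have not tested it as an explanation.

## 6. Discussions and Concluding Remarks

The value of an uncalibrated evaluator changes at two exponents. Below $\kappa=1/2$, comparisons replace labels at a constant rate for every purpose. Below $\kappa=1$, they do so for misspecified regression. The Mechanical Turk study of Cao and Bayati estimates $\kappa\approx0.33$, although its reported variance is too large to settle which side of $1/2$ the true value lies on.

Our lower bounds are worst-case statements over unknown, item-specific curves. They do not apply when the response curve is known, for instance to be logistic with a given scale. Our upper bounds require a valid lower bound $g$ and answers whose distribution does not change under repeated questioning. Two natural next steps are to allow evaluators with memory and to find the best selection of items for a given pool and loss.

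## Appendix A. Proofs

We use three elementary facts throughout. First, because $g$ is a power function, sums over geometrically spaced scales are comparable to the corresponding integrals. Second, such an integral changes by only a constant factor when its endpoints do, provided their ratio stays bounded away from one. Third, expected costs of nested subroutines multiply, by Wald's identity.

### A.1. Upper Bounds in Section 4

**Proof of Lemma 1.** Suppose first that $\tau\ge1$, and put $a=1/\tau$. Draw $z$ from the density proportional to $e^{-z^2/2+a|z|}$. Draw $K\sim\text{Poisson}(2a|z|)$ and fresh copies $V_1,\dots,V_K$. Accept $z$ with probability $\prod_{i\le K}\frac12(1+\operatorname{sgn}(z)V_i)$, and otherwise start again.

Given $z$, the acceptance probability is $e^{-a|z|+a\mu z}$. The accepted value therefore has density proportional to $e^{-z^2/2+a\mu z}$, so $\tau z\sim\mathcal N(\mu,\tau^2)$. A trial uses $O(a)$ copies in expectation. With $G$ standard normal, it succeeds with probability $e^{a^2\mu^2/2}/\mathbb Ee^{a|G|}\ge1/(2\sqrt e)$. The total is $O(1/\tau)$ copies.

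For $\tau<1$, let $m=\lceil\tau^{-2}\rceil$ and average $m$ independent draws from $\mathcal N(\mu,m\tau^2)$. $\square$

**Proof of Lemma 2.** The function $\psi'$ is even, smooth, and compactly supported. Applying Fourier inversion to $\psi'$ and integrating gives
$$\psi(u)=\int_0^\infty a(\xi)\sin(\xi u)\,d\xi,\qquad a(\xi)=\frac1{\pi\xi}\int\psi'(z)\cos(\xi z)\,dz .$$
Here $\xi a(\xi)$ is bounded and decays faster than every power. Put $K=\int_0^\infty\xi^2|a(\xi)|\,d\xi$, $v=\eta/K$, and $u=b(t)/\beta$.

Draw $\xi$ with density $\xi^2|a(\xi)|/K$. Apply Lemma 1 to comparisons at $t$ and rescale, to obtain $G_1\sim\mathcal N(u,v)$ and $G_2\sim\mathcal N(u,\xi^{-2})$. Since $\mathbb E\xi^2<\infty$, the cost is $O(\beta^{-2}\eta^{-1})$. Return
$$\Psi=\psi(G_1)+K\sqrt e\,\operatorname{sgn}(a(\xi))\,\frac{1-e^{-v\xi^2/2}}{\xi^2}\,\sin(\xi G_2).$$
The first term has mean $\int_0^\infty a(\xi)e^{-v\xi^2/2}\sin(\xi u)\,d\xi$. Because $\mathbb E[\sin(\xi G_2)\mid\xi]=e^{-1/2}\sin(\xi u)$, the second has mean $\int_0^\infty a(\xi)(1-e^{-v\xi^2/2})\sin(\xi u)\,d\xi$. The two means add up to $\psi(u)$. Finally, $|\Psi|\le1+K\sqrt e\,v/2\le1+\eta$. $\square$

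**Proof of Proposition 1.** Draw a level $j\ge u$ with probability $\ell_j/(4\ell_u)$. These probabilities sum to one. If $j\notin B$, return $V=0$. Otherwise set $W=1$, start at $I_{j_0}$, and do the following for $k=j_0,\dots,j$.

- Obtain $\Psi$ from Lemma 2 at $T_k$, with $\beta=g_k$ and $\eta=(j-k+1)^{-2}$.
- Put $p_{\pm1}=(1\pm\Psi)/2$ and $w=|p_1|+|p_{-1}|=\max\{1,|\Psi|\}$.
- Choose $d_k=d$ with probability $|p_d|/w$, make that move, and multiply $W$ by $w\operatorname{sgn}(p_{d_k})$.

Return $V=Wd_j/4$. Since $|W|\le\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$, we have $|V|\le1$.

Given the past, $w\operatorname{sgn}(p_d)\mathbf 1\{d_k=d\}$ has mean $\frac12\big(1+d\,\psi(b(T_k)/g_k)\big)$, which is the transition probability of the ideal bisection. By induction, the expectation of $W$ times the indicator of any path equals the ideal probability of that path. Given $j$, the mean of $Wd_j$ is therefore the ideal mean of $d_j$. Averaging over $j$ gives $\mathbb EV=\Gamma_B/(2\ell_u)$.

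Given $j$, the cost is $\lesssim\sum_{k\le j}(j-k+1)^2g_k^{-2}\lesssim g_j^{-2}$, because $g_k$ decreases geometrically. Averaging over $j$ gives the stated cost. $\square$

**Proof of Theorem 1 (upper bound).** We take $c_0\le1/2$, so that $r_-\le c_0\bar\sigma\le\bar\sigma/2$. Also $\bar\sigma\le r_+$. Define
$$F=\frac1\sigma\int_{r_-}^{\bar\sigma}\frac{dr}{g(r)^2},\qquad H=\frac{r_+^2}{\sigma^2g(r_+)^2},\qquad H'=\frac{r_+}{\sigma^2}\int_{\bar\sigma/2}^{r_+}\frac{dr}{g(r)^2}.$$

*Simplifying the formula.* We claim that
$$H'\lesssim F+H,\qquad\text{and}\qquad H\lesssim F\ \text{ if } r_+\le12\bar\sigma. \tag{A.1}$$
The second claim follows from $F\ge\bar\sigma/(2\sigma g(\bar\sigma)^2)$. For the first, direct integration gives $H'\lesssim H$ when $\kappa<1/2$ or $\sigma\ge1$. In the remaining case, $g(r)^{-2}\ge g(\sigma)^{-2}\sigma/r$ for $r\le\sigma$. Then
$$F\ge\frac{\log(\sqrt n/\delta)}{g(\sigma)^2}\ge\frac{r_+^2}{2\sigma^2g(\sigma)^2}\gtrsim H'.$$

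Now divide the right side of (4.2) by $n$. The range $[r_-,\bar\sigma]$ contributes between $F$ and $2F$. The range $[\bar\sigma,r_+]$ contributes at most $2H'$, and at least $3H/8$ if $r_+\ge2\bar\sigma$. By (A.1), the theorem is equivalent to $\mathcal C(n,\sigma,\delta)\asymp n(F+H)$.

*Cost.* Step 2 is empty unless $r_+<1$. In that case it costs $\lesssim\log(n/\delta)/g(r_+)^2=H$. For a block with first level $u$, Step 3 uses Lemma 1 with $\tau=\sigma/(2\sqrt2\,\ell_u)$. Its cost is
$$\lesssim\Big(\frac1\sigma+\frac{\ell_u}{\sigma^2}\Big)\sum_{j\in B}\frac{\ell_j}{g_j^2}.$$
The first block consists of the levels with $\bar\sigma<\ell_j\le r_+$ and costs $\lesssim H'$. The second consists of those with $r_-<\ell_j\le\bar\sigma$ and costs $\lesssim F$. These bounds hold whatever happens in Step 2.

*Accuracy.* By Hoeffding's inequality, Step 2 discards $y$ with probability at most $\sum_{k<j_0}2^{-(j_0-k+1)}\delta/n\le\delta/(2n)$. Consider a hypothetical simulator that returns a real label whenever this happens. Over $n$ requests, it is within total variation distance $\delta/2$ of Algorithm 1.

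By (4.1), each of its answers is a mixture of laws $\mathcal N(y',\sigma^2)$ with $|y'-y|\le r_-$. The Kullback–Leibler (KL) divergence of such a mixture from a real label is at most $r_-^2/(2\sigma^2)=\delta^2/(2n)$. The chain rule and Pinsker's inequality bound the remaining distance by $\delta/2$, also for adaptive requests. $\square$

### A.2. Hard Instances

**The two-point family.** For $0<r\le1/2$ and $\zeta\in\{\pm1\}$, let $y=\frac12+r\zeta$. Let $b(t)=\zeta g(2r)$ for $|t-\frac12|\le r$, and $b(t)=\frac12\operatorname{sgn}(\frac12-t)$ otherwise. This curve is admissible and monotone. The KL divergence between the two values of $\zeta$ is at most $3g(2r)^2$ per comparison and equals $2r^2/\sigma^2$ per label.

**The multiscale family.** Here the evaluator compares numbers digit by digit, with an unknown sensitivity to each digit. Let $q=\min\{1/4,20^{-1/\kappa}\}$ and choose $0<r_1\le q/4$. Put $r_j=r_1q^{j-1}$ and $\beta_j=2g(4r_j)$. Then $\beta_1\le1/20$ and $\beta_{j+1}\le\beta_j/20$.

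An item is described by pairs $\omega_j=(\zeta_j,A_j)\in\{\pm1\}\times\{1,2,3\}$ for $j\ge1$. Its value is
$$y=\tfrac12+\sum_{j\ge1}r_j\zeta_j .$$

The root interval is the closed interval with center $1/2$ and radius $2r_1$. An interval with center $m$ and radius $2r_j$ has two children, with centers $m\pm r_j$ and radius $2r_{j+1}$. The children cut it into five pieces, numbered $-2,\dots,2$ from left to right. Pieces $\pm1$ are the children themselves.

For $t$ in the root, let $z_1(t)$ be the number of the piece containing $t$. If that piece is a child, define $z_2(t)$ inside it in the same way, and so on. Once the piece is not a child, all later digits are $0$. These digits do not depend on $\omega$, and $z_j(y)=\zeta_j$. Define
$$b(t)=\sum_{j\ge1}\beta_jA_j\big(\zeta_j-z_j(t)\big) \tag{A.2}$$
on the root, and $b(t)=\frac12\operatorname{sgn}(\frac12-t)$ outside it.

**Lemma 3.** *Every such curve is admissible and nonincreasing, and $|b|\le1/2$.*

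*Proof.* On the root, $|b|\le9\sum_j\beta_j\le9/19$. Outside the root, admissibility follows from $g\le1/2$.

For $t\ne y$ in the root, let $j$ be the first level with $z_j(t)\ne\zeta_j$. Then $t$ and $y$ lie in different pieces of one interval of length $4r_j$, and $\zeta_j-z_j(t)$ has the sign of $y-t$. Hence
$$\operatorname{sgn}(y-t)\,b(t)\ge\beta_j-9\sum_{k>j}\beta_k\ge\beta_j/2\ge g(|y-t|).$$
Similarly, if $t<t'$ lie in the root and first differ at digit $j$, then $b(t)-b(t')\ge\beta_j-12\sum_{k>j}\beta_k>0$. $\square$

Let $\nu$ be the law under which $\zeta$ is a fair sign and, independently, $A$ equals $1,2,3$ with probabilities $\frac37,\frac37,\frac17$. Put $h(\zeta,A)=\zeta(-1)^{A-1}$. The mean of $(-1)^{A-1}A^k$ is $1/7$ for $k=0$ and zero for $k=1,2$. Together with the symmetry of $\zeta$, this gives
$$\mathbb E_\nu[h\zeta]=\tfrac17,\qquad\mathbb E_\nu[h\,p(A,A\zeta)]=0\quad\text{for every polynomial $p$ of degree at most 2.} \tag{A.3}$$
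The value depends on $\zeta$, whereas the curve depends on $(A,A\zeta)$. Thus labels detect $h$ at first order, but comparisons detect it only at third order. The next lemma makes this quantitative.

**Lemma 4 (Information across scales).** *Take finitely many items $i$ from the multiscale family. Let the $\omega_{ij}$ be independent with laws $(1+\alpha_{ij}h)\nu$, where $|\alpha_{ij}|\le1/2$. Suppose an adaptive learner makes $M_i$ comparisons and requests $L_i$ labels on item $i$, both with finite mean. Let $\mathcal D$ be its transcript, including its internal randomness, and put*
$$X_{ij}=\mathbb E\Big[\frac{h(\omega_{ij})}{1+\alpha_{ij}h(\omega_{ij})}\ \Big|\ \mathcal D\Big].$$

*(I) Given $\mathcal D$, the items are independent.*

*(II) If no labels are used, then $\sum_j\beta_j^{-2}\,\mathbb E|X_{ij}|\lesssim\mathbb EM_i$.*

*(III) For every $J$,*
$$\mathbb E\Big(\sum_{j\le J}\frac{X_{ij}}{\beta_j}\Big)^2\lesssim\mathbb EM_i+\Big(\sum_{j\le J}\frac{r_j}{\beta_j}\Big)^2\frac{\mathbb EL_i}{\sigma^2}.$$

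*Proof.* Part (I) holds because the prior and the likelihood both factor over items. For the rest, fix $i$ and drop it from the notation.

*Step 1: a pointwise bound.* Fix $j$. For each of the six values $\omega'=(\zeta',A')$, let $b'$ be the curve obtained by replacing the true $\omega_j$ with $\omega'$. For the $l$th comparison $(t_l,Z_l)$ on the item, put
$$u_l=\frac{Z_l\,(b'(t_l)-b(t_l))}{1+Z_lb(t_l)} .$$
Given all the hidden variables, the $u_l$ are martingale differences with $|u_l|\le36\beta_j$. By (A.2), each $u_l$ is an affine function of $(A',A'\zeta')$.

The likelihood ratio of $\omega'$ against the truth is $\Lambda\Lambda_L$. The factor $\Lambda=\prod_l(1+u_l)$ comes from the comparisons and $\Lambda_L$ from the labels. Define
$$Q_j=\max_{\omega'}\Big\{\Big|\sum_lu_l\Big|+\Big(\sum_lu_l^2\Big)^{1/2}\Big\},\qquad D_j=\min\Big\{1,\ \max_{\omega'}|\Lambda_L-1|\Big\}.$$

Define $\tilde X_j$ like $X_j$, but condition also on every hidden variable except $\omega_j$. Then $X_j=\mathbb E[\tilde X_j\mid\mathcal D]$ and $|\tilde X_j|\le2$. By Bayes' rule,
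$$\tilde X_j=\frac{\sum_{\omega'}\nu(\omega')\,h(\omega')\,\Lambda\Lambda_L}{\sum_{\omega'}\nu(\omega')\,(1+\alpha_jh(\omega'))\,\Lambda\Lambda_L}.$$
The term $\omega'=\omega_j$ shows that the denominator is at least $1/28$.

Write $\prod_l(1+wu_l)=\sum_kc_kw^k$. For complex $w$, we have $|1+wu|^2\le\exp(2u\operatorname{Re}w+u^2|w|^2)$. The product therefore has modulus at most $e$ on the circle $|w|=1/Q_j$. Cauchy's estimate gives $|c_k|\le eQ_j^k$, and this also holds trivially when $Q_j=0$. If $Q_j\le1/2$, it follows that
$$|\Lambda-1-c_1-c_2|\le2eQ_j^3,\qquad \Lambda\le\sqrt e .$$
The quantity $1+c_1+c_2$ is a polynomial of degree at most two in $(A',A'\zeta')$, so it is orthogonal to $h$ by (A.3). The numerator is then at most $2eQ_j^3+\sqrt e\max_{\omega'}|\Lambda_L-1|$ in absolute value. Combining this with $|\tilde X_j|\le2$, in all cases
$$|\tilde X_j|\lesssim\min\{1,Q_j^3\}+D_j. \tag{A.4}$$
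By Jensen's inequality, it suffices to prove (II) and (III) with the right side of (A.4) in place of $X_j$.

*Step 2: proof of (II).* Let $Q_j(m)$ be $Q_j$ computed from the comparisons with index $l\le m$. Burkholder's (1973) inequality states that $\mathbb E|\sum_lu_l|^p\le C_p\mathbb E(\sum_lu_l^2)^{p/2}$ for martingale differences and $p>1$. Hence
$$\mathbb EQ_j(m)^p\lesssim\beta_j^p\,\mathbb E(M\wedge m)^{p/2},\qquad p\in\{3,6\}. \tag{A.5}$$
Put $m_j=\beta_j^{-2}$, a geometrically increasing sequence. Then
$$\mathbb E\min\{1,Q_j^3\}\le\mathbb P(M>m_j)+\mathbb EQ_j(m_j)^3\lesssim\mathbb E\min\{1,(M/m_j)^{3/2}\}.$$
Part (II) follows because $\sum_jm_j\min\{1,(M/m_j)^{3/2}\}\lesssim M$.

*Step 3: proof of (III).* Put $m_0=0$ and $U=\sum_j\beta_j^{-1}\min\{1,Q_j^3\}$. If $M=0$ then $U=0$. On the event $m_{k-1}<M\le m_k$,
$$U\lesssim\sqrt M+\sum_{j\ge k}\beta_j^{-1}Q_j(m_k)^3 .$$
By Minkowski's inequality and (A.5), the last sum has second moment $\lesssim m_k^{-2}\mathbb E(M\wedge m_k)^3$. Adding over these disjoint events gives
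$$\mathbb EU^2\lesssim\mathbb EM+\mathbb E\sum_km_k^{-2}(M\wedge m_k)^3\lesssim\mathbb EM .$$

For the labels, replacing $\omega_j$ moves $y$ by at most $2r_j$. We have $\mathbb E\Lambda_L\le1$, and Wald's identity gives $\mathbb E[-\log\Lambda_L]\le2r_j^2\mathbb EL/\sigma^2$. Since $\min\{1,|z-1|\}^2\lesssim z-1-\log z$ for $z>0$, we obtain $\mathbb ED_j^2\lesssim r_j^2\mathbb EL/\sigma^2$. Applying Minkowski's inequality to $\sum_{j\le J}D_j/\beta_j$ completes the proof. $\square$

### A.3. Lower Bounds in Section 4

**Proof of Theorem 1 (lower bound).** Take $c_0=q/600$. Request one label $Y_i$ for each of $n$ distinct items. Let $a_i=1$ if $Y_i\ge1/2$ and $a_i=-1$ otherwise. Let $N=\sum_iM_i$ be the number of comparisons made by the simulator, whose cost we may assume to be finite. We give one prior under which $\mathbb EN\gtrsim nF$. By (A.1), it then suffices to give another under which $\mathbb EN\gtrsim nH$ when $r_+\ge12\sigma$.

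*The term $F$.* Use the multiscale family with $r_1=q\bar\sigma/4$ and all $\alpha_{ij}=0$. Fix a level $j$ with $r_j\ge150r_-$. Level 1 qualifies, by the choice of $c_0$. Put
$$W=\sum_ia_ih(\omega_{ij}).$$

Under real labels, the summands are independent signs with a common mean $\mu$. Let $\Phi$ be the standard normal distribution function. Given $y$, the mean of $a_i$ is $f(y)=2\Phi((y-\frac12)/\sigma)-1$. Since $|y-\frac12|\le\sigma$, we have $f'\ge0.48/\sigma$ on the relevant range. Thus
$$\mu=\tfrac17\,\mathbb E[\zeta_jf(y)]\ge\frac{r_j}{15\sigma}\ge\frac{10\delta}{\sqrt n}.$$

Let $w=\frac12\min\{n^{-1/2},(n\mu)^{-1}\}$. Under real labels, $\mathbb Ee^{\mathrm iwW}=(\cos w+\mathrm i\mu\sin w)^n$. Its modulus is at least $1-nw^2/2\ge7/8$. Its argument is $n\arctan(\mu\tan w)$, which lies in $[n\mu w,2n\mu w]\subset[0,1]$. Therefore
$$\mathbb E\sin(wW)\ge0.8\,n\mu w\qquad\text{under real labels.} \tag{A.6}$$

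Under the simulator, the $a_i$ are functions of $\mathcal D$. Lemma 4(I) gives $\mathbb E[e^{\mathrm iwW}\mid\mathcal D]=\prod_i(\cos w+\mathrm ia_iX_{ij}\sin w)$. For numbers $z_i$ in the unit disc, $|\operatorname{Im}\prod_iz_i|\le\sum_i|\operatorname{Im}z_i|$. Therefore
$$\mathbb E\sin(wW)\le w\sum_i\mathbb E|X_{ij}|\qquad\text{under the simulator.} \tag{A.7}$$

The two expectations differ by at most $2\delta$, and $2\delta\le0.2\min\{\sqrt n\mu,1\}=0.4\,n\mu w$. Hence $\sum_i\mathbb E|X_{ij}|\ge0.4\,n\mu\gtrsim nr_j/\sigma$. This holds for all qualifying levels under the same prior. Multiplying by $\beta_j^{-2}$, summing over $j$, and applying Lemma 4(II) gives
$$\mathbb EN\gtrsim\frac n\sigma\sum_{j:\,r_j\ge150r_-}\frac{r_j}{\beta_j^2}\asymp nF .$$

*The term $H$.* Suppose $r_+\ge12\sigma$. Use the two-point family with $r=r_+/2$ and independent fair signs $\zeta_i$. Put $\bar p=\exp(-r_+^2/(8\sigma^2))$. A real label gives $a_i\ne\zeta_i$ with probability at most $\bar p$. Also $\delta\le n\bar p$, by the definition of $r_+$.

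Let $\delta'=\min\{1/10,n\bar p\}\ge\delta$ and $w=\delta'/(n\bar p)\in(0,1]$. Let $K$ count the indices with $a_i\ne\zeta_i$. Under real labels, $\mathbb E(1-w)^K\ge1-\delta'$. Under the simulator, the errors are independent given $\mathcal D$, with conditional probabilities $p_i$. Hence
$$\mathbb E\exp\Big(-w\sum_ip_i\Big)\ge\mathbb E(1-w)^K\ge1-2\delta' .$$
By Markov's inequality, $1-\exp(-w\sum_ip_i)\le4\delta'$ with probability at least $1/2$. Since $4\delta'\le0.4$, on that event $w\sum_ip_i\le6\delta'$, which means $\frac1n\sum_ip_i\le6\bar p$.

Let $R_i$ be the log-likelihood ratio of the true $\zeta_i$ against $-\zeta_i$. Then $p_i\ge\frac12e^{-|R_i|}$. By convexity, on the same event,
$$\frac1n\sum_i|R_i|\ge\frac{r_+^2}{8\sigma^2}-\log12 .$$
Since $\mathbb P(R_i<-z)\le e^{-z}$ for $z>0$, we have $\mathbb E|R_i|\le\mathbb ER_i+2\le3g(r_+)^2\,\mathbb EM_i+2$. Consequently
$$3g(r_+)^2\,\frac{\mathbb EN}{n}\ge\frac{r_+^2}{16\sigma^2}-\frac{\log12}{2}-2\ge\frac{r_+^2}{32\sigma^2},$$
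which gives $\mathbb EN\gtrsim nH$. $\square$

**Proof of Proposition 2.** Use the multiscale prior from the previous proof, and let $j$ be the last level with $r_j\ge15\sigma/\sqrt n$. Then $\sqrt n\mu\ge1$ and $n\mu w=1/2$. The action is a sign vector $(a_i)$, and the payoff is $\sin(wW)$.

By (A.6), labels earn at least $0.4$. The bound (A.7) holds for any learner that uses only comparisons. By Lemma 4(II), such a learner earns $\lesssim w\beta_j^2N\lesssim\lambda^2\sigma^{2\kappa}N/n^{\kappa+1/2}$.

To make the payoff depend only on the action and the values, choose a level $k>j$ and overwrite each digit $\zeta_{ik}$ with $h(\omega_{ij})$. The instance remains admissible, and $h(\omega_{ij})$ can now be read from the value of item $i$. Values move by at most $2r_k$ and curves by at most $6\beta_k$. The two expected payoffs therefore change by $O(\sqrt n\,r_k/\sigma)$ and $O(N\beta_k)$, respectively. For $k$ large enough, independently of $N$, both claims hold. $\square$

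### A.4. Proofs in Section 5

**Proof of Proposition 3.** Let $\hat y_j$ be the midpoint after $j$ moves from $I_0$, where move $k$ follows a majority of $\lceil2(j-k)g_k^{-2}\rceil$ comparisons. This costs $\lesssim g_j^{-2}$. Move $k$ is the first to discard $y$ with probability at most $e^{-(j-k)}$, and the final error is then at most $\ell_k$. Thus
$$\mathbb E(\hat y_j-y)^2\le\ell_j^2\sum_{i\ge0}\Big(\frac{16}{9e}\Big)^i\le3\ell_j^2 .$$

For levels $u\le J$, put $\Sigma=\sum_{j=u}^J\ell_j/g_j$ and $p_j=\min\{1,\Sigma\ell_jg_j/\ell_u^2\}$. Using independent runs and independent $B_j\sim\text{Bernoulli}(p_j)$, let
$$\hat Y=\hat y_u+\sum_{j=u+1}^J\frac{B_j}{p_j}\,(\hat y_j-\hat y_{j-1}') ,$$
where $\hat y'_{j-1}$ is a fresh copy of $\hat y_{j-1}$. A difference is computed only if $B_j=1$.

The means telescope, so the bias is at most $2\ell_J$. The variance is $\lesssim\ell_u^2+\sum_j\ell_j^2/p_j\lesssim\ell_u^2$. The cost is $\lesssim g_u^{-2}+\sum_jp_jg_j^{-2}\lesssim\Sigma^2/\ell_u^2$. For a small constant $c$, let $u$ and $J$ be the first levels with $\ell_u\le cv$ and $\ell_J\le c\eta$. Then the bias and mean squared error are as required, and $\Sigma\asymp\int_\eta^vdr/g(r)$. $\square$

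**Proof of Theorem 2 (upper bound).** It suffices to show that $O(s\sigma_c^2/\varepsilon^2)$ comparisons alone are enough, and that $O(s\sigma^2/\varepsilon^2)$ labels alone are enough. After a change of basis, and after reducing $s$ if needed, assume $\mathbb E_P[\varphi\varphi^\top]=I_s$. The excess risk is then $\|\hat\theta-\theta^*\|^2$, and $\|\theta^*\|\le1$.

Given an estimate $\theta$, draw $m$ items independently with probabilities $P(x)\|\varphi(x)\|^2/s$. This is the usual leverage distribution (see Cohen and Migliorati 2017). Obtain estimates $\hat Y_i$ of their values with bias at most $\eta$ and mean squared error at most $v^2$. Set
$$\theta^+=\theta+\frac sm\sum_{i=1}^m\frac{\varphi(x_i)}{\|\varphi(x_i)\|^2}\big(\hat Y_i-\langle\theta,\varphi(x_i)\rangle\big).$$
Given $\theta$, the mean of $\theta^+-\theta^*$ is $\mathbb E_P[\varphi(x)\operatorname{bias}(x)]$. Its norm is at most $\eta$, by Bessel's inequality. Bounding the variance by the second moment gives
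$$\mathbb E\|\theta^+-\theta^*\|^2\le\eta^2+\frac{2s}m\big(v^2+\rho^2+\mathbb E\|\theta-\theta^*\|^2\big). \tag{A.8}$$
Start from $\theta=0$, and let $R=1$ be the initial bound on the root mean squared error.

*Comparisons.* Put $R_0=2\varepsilon+\rho$. While $R>R_0$, use Proposition 3 with $v=R$, $\eta=R/4$, and $m=32s$. By (A.8), each round halves $R$. These rounds cost $\lesssim s/g(R_0)^2\le s\sigma_c^2/\varepsilon^2$ in total. Finish with $v=R_0$, $\eta=\varepsilon/2$, and $m=\lceil8sR_0^2/\varepsilon^2\rceil$. This gives risk at most $\varepsilon^2$ at cost $\lesssim s\sigma_c^2/\varepsilon^2$.

*Labels.* Here $\eta=0$ and $v=\sigma$. While $R>\varepsilon$, take $m=\lceil8s(\sigma^2+\rho^2+R^2)/R^2\rceil$, which halves $R$. The total is $\lesssim s(\sigma^2+\rho^2)/\varepsilon^2+s\log(1/\varepsilon)\lesssim s\sigma^2/\varepsilon^2$. $\square$

**Proof of Theorem 2 (lower bound).** Take $\varepsilon_0=q/500$ and suppose that $(n_L,n_C)$ is sufficient. Let the pool consist of $s$ groups of $K$ items each, with uniform weights and group indicators as features. Then $\theta_k^*$ is the mean value in group $k$, and the excess risk is $\frac1s\sum_k(\hat\theta_k-\theta_k^*)^2$.

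*Case 1: $\rho<250\varepsilon$.* Here $\sigma_c\asymp\varepsilon/g(\varepsilon)$. Take $K=1$, so that the model is correctly specified. Use the two-point family with $r=4\varepsilon$ and independent fair signs.

Estimate $\zeta_k$ by the sign of $\hat\theta_k-\frac12$. Each wrong sign adds at least $16\varepsilon^2/s$ to the risk, so the average error probability is at most $1/16$. Hence flipping one sign changes the law of the transcript by at least $7/8$ in total variation, on average over $k$ and the signs. By Pinsker's and Jensen's inequalities, the average KL divergence is at least $1$. Summing over $k$ gives
$$3g(8\varepsilon)^2n_C+\frac{32\varepsilon^2n_L}{\sigma^2}\ge s,$$
which is the required bound.

*Case 2: $\rho\ge250\varepsilon$.* Take $K\ge\rho^2/\varepsilon^2$ and use the multiscale family with $r_1=\min\{\rho/2,q/4\}$. Every value is within $\rho$ of $1/2$, so the misspecification is at most $\rho$. Let $J$ be the last level with $r_J\ge125\varepsilon$, and put
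$$S=\frac17\sum_{j\le J}\frac{r_j}{\beta_j}\asymp\sigma_c .$$

Draw independent parameters $\vartheta_1,\dots,\vartheta_s$ with density proportional to $\cos^2(\pi\vartheta/\beta_J)$ on $[-\beta_J/2,\beta_J/2]$. This density has Fisher information $\mathcal I_0=4\pi^2/\beta_J^2$. For item $i$ in group $k$, set $\alpha_{ij}=\vartheta_k/\beta_j$ for $j\le J$ and $\alpha_{ij}=0$ otherwise.

By (A.3), given $\vartheta$, the group mean $\theta_k^*$ has expectation $\frac12+S\vartheta_k$ and variance at most $\rho^2/K\le\varepsilon^2$. The estimates $\hat\vartheta_k=(\hat\theta_k-\frac12)/S$ therefore satisfy
$$\frac1s\sum_k\mathbb E(\hat\vartheta_k-\vartheta_k)^2\le\frac{4\varepsilon^2}{S^2}. \tag{A.9}$$

The density of $\mathcal D$ with respect to its law at $\vartheta=0$ is a polynomial in $\vartheta$, bounded above and away from zero. Its score for $\vartheta_k$ is $\sum_iU_i$, where $i$ ranges over group $k$ and $U_i=\sum_{j\le J}X_{ij}/\beta_j$. Each $U_i$ is the posterior mean of a centered function of item $i$. The items are independent both under the prior and, by Lemma 4(I), given $\mathcal D$. Hence $\mathbb E[U_iU_{i'}\mid\vartheta]=0$ for $i\ne i'$. By Lemma 4(III), the Fisher informations $\mathcal I_k(\vartheta)$ satisfy
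$$\bar{\mathcal I}:=\frac1s\sum_k\mathbb E\,\mathcal I_k(\vartheta)\lesssim\frac1s\Big(n_C+\frac{S^2n_L}{\sigma^2}\Big).$$

The van Trees inequality (Gill and Levit 1995) applies to a smooth model with a smooth prior that vanishes at its endpoints. It states that every estimator satisfies $\mathbb E(\hat\vartheta_k-\vartheta_k)^2\ge1/(\mathbb E\,\mathcal I_k+\mathcal I_0)$. Averaging over $k$ with Jensen's inequality and using (A.9) gives $\bar{\mathcal I}+\mathcal I_0\ge S^2/(4\varepsilon^2)$.

Finally, $S\beta_J\ge r_J/7\ge125\varepsilon/7$ implies $\mathcal I_0\le S^2/(8\varepsilon^2)$. Thus $\bar{\mathcal I}\ge S^2/(8\varepsilon^2)$, and
$$\frac{n_C}{S^2}+\frac{n_L}{\sigma^2}\gtrsim\frac s{\varepsilon^2}.$$
Since $S\asymp\sigma_c$, this completes the proof. $\square$
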